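\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\def\M{\mathcal M}
\def\C{\mathbb C}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Prob{\mathbb P}
\def\D{\mathcal D}
\def\T{\mathcal T}
\def\K{\mathcal K}
\def\Lap{\mathcal L}
\def\Cc{\mathscr C}
\def\d{\mathrm d}
\def\ddc{\d\d^c}
\def\dbar{\bar\partial}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Monte Carlo with Bergman kernels beyond positivity:\\ sharp regularity and the exact speed\\ of the central limit theorem}
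\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lemoine and Bardenet proved a central limit theorem, at scale $N^{-1/2-1/(2d)}$, for an unbiased quadrature rule built on the $N$ points of a Bergman ensemble in complex dimension $d$. They assume a positive line bundle, smooth data and a $\Cc^1$ integrand. For the same estimator, we allow big line bundles and weights whose curvature changes sign, the integrand being supported in the bulk. We show that the theorem holds if and only if the integrand is in $H^1$. The reference density and the importance weight need only be Lipschitz, and a H\"older importance weight is not enough. For smooth data we find the exact asymptotics of the total variation distance between the standardized error and the Gaussian law. This distance has order $N^{-1/2-1/(2d)}$ when $d\geq2$ and $N^{-2}$ when $d=1$, with explicit constants that are generically nonzero. Finally, a studentized central limit theorem gives confidence intervals from a single sample, for integrands that are merely bounded and measurable.
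\end{abstract}

\tableofcontents

\section{Introduction}

A randomized quadrature rule is judged by the size of its error, and by how well the law of that error is known, since error bars are read from this law. For $N$ independent nodes the picture is classical. The error is asymptotically Gaussian at scale $N^{-1/2}$ exactly when the integrand is square integrable, the Gaussian approximation is generically accurate to order $N^{-1/2}$, and the variance can be estimated from the sample.

Determinantal point processes (DPPs) give smaller errors because their points repel each other \cite{BH}. On a compact complex manifold, Lemoine and Bardenet \cite{LB} used the DPP of the Bergman kernel of a positive line bundle. Starting from the work of Berman \cite{Ber18}, they obtained an unbiased estimator with a central limit theorem (CLT) at the best possible rate for $\Cc^1$ integrands. They point out that positivity is much stronger than Berman's assumption of a big line bundle, and that one of their estimates depends on it. They leave the role of the smoothness of the integrand to future work.

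This paper removes the positivity assumption and establishes, for their estimator, the three parts of the classical picture. We characterize the integrands for which the CLT holds, we determine the accuracy of the Gaussian approximation, and we estimate the variance from the sample. The accuracy turns out to be better than $N^{-1/2}$ in every dimension.

\subsection{Main results}

Let $\M$ be a connected projective manifold of complex dimension $d$, and $\mu$ a probability measure given by a continuous positive volume form. Let $L$ and $F$ be holomorphic line bundles with continuous Hermitian metrics, of local weights $\phi$ and $\psi$. These data define an $L^2$ inner product on $H_k=H^0(\M,L^k\otimes F)$. Let $(s_i)_{1\leq i\leq N_k}$ be an orthonormal basis, and let $B_k=\sum_i|s_i|^2$, where pointwise norms refer to the weight $k\phi+\psi$. The \emph{Bergman ensemble} $(X_1,\dots,X_{N_k})$ has density $|\det(s_i(x_j))|^2/N_k!$ with respect to $\mu^{\otimes N_k}$. For a real function $f$, the target, the estimator of \cite{LB} and its root mean square error are
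\[
I(f)=\int_\M f\,\d\mu,\qquad I_k(f)=\sum_{i=1}^{N_k}\frac{f(X_i)}{B_k(X_i)},\qquad e_k(f)=\E\big[(I_k(f)-I(f))^2\big]^{1/2}.
\]
We use $\ddc=\frac{i}{2\pi}\partial\dbar$. On an open set where $\omega=\ddc\phi$ is continuous and positive, put $\Omega=\omega^d/d!$ and $\rho=\d\mu/\Omega$. For $g$ supported in such a set, let
\[
\D(g)=\int\d g\wedge\d^cg\wedge\frac{\omega^{d-1}}{(d-1)!}=\frac1{4\pi}\int|\nabla g|_\omega^2\,\Omega .
\]
The bundle $L$ will always be big, so that $N_k\sim Vk^d$ for some $V>0$ \cite{Laz}. We state rates in terms of $k$. The theorem we improve then reads as follows.\footnote{In \cite{LB} the error is normalized by $N_k^{1/2+1/(2d)}$, which multiplies the variance by $V^{1+1/d}$. The exponent has a misprinted sign in their display (3) and is correct in their Corollary 1.3. The constant in $\D$ is that of \cite[Theorem 1.5]{Ber18}.}

\begin{theorem}[Theorem 1.2 in \cite{LB}]\label{thm:LB}
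Suppose that $\phi,\psi,\mu$ are smooth and that $\ddc\phi>0$ on $\M$. For $f\in\Cc^1(\M)$, the sequence $k^{(d+1)/2}(I_k(f)-I(f))$ converges in distribution to $\mathcal N(0,\D(f\rho))$.
\end{theorem}

We ask for regularity and positive curvature only near the support of $f$. Fix a K\"ahler form $\omega_0$ on $\M$.

\begin{definition}
An open set $U\subset\M$ is \emph{admissible} if the following hold.
\begin{itemize}
\item[(A1)] On $U$, the second derivatives of $\phi$, the weight $\psi$ and the density of $\mu$ are locally Lipschitz, and $\ddc\phi>0$.
\item[(A2)] There is a possibly singular weight $\phi_e\leq\phi$ on $L$ with $\ddc\phi_e\geq0$ on $\M$ and $\phi_e=\phi$ on $U$. There is also a possibly singular weight $\phi_+$ on $L$, of class $\Cc^2$ on $U$, with $\ddc\phi_+\geq c\,\omega_0$ on $\M$ for some $c>0$.
\end{itemize}
\end{definition}

In Theorem~\ref{thm:LB}, projectivity is automatic and $U=\M$ is admissible, with $\phi_e=\phi_+=\phi$. Any big line bundle has a weight $\phi_+$ that is smooth outside its augmented base locus, a proper subvariety \cite[Theorem 3.17]{Bou}. Taking for $\phi_e$ the equilibrium weight, we see that (A2) holds on the \emph{bulk} of \cite{Ber18} minus that subvariety.

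In the next three theorems, $U$ is admissible, $f$ is real and vanishes outside a compact subset of $U$, and $g=f\rho$ is extended by zero. The support condition is empty when $U=\M$.

\begin{theorem}\label{thm:main}
Let $f\in L^1(\mu)$. Then $I_k(f)$ is unbiased for large $k$, and the following are equivalent:
\begin{itemize}
\item[(i)] $f$ belongs to the Sobolev space $H^1(\M)$;
\item[(ii)] $k^{(d+1)/2}(I_k(f)-I(f))$ converges in distribution;
\item[(iii)] $k^{(d+1)/2}(I_k(f)-I(f))$ has a tight subsequence.
\end{itemize}
In that case the limit is $\mathcal N(0,\D(g))$, and $k^{d+1}e_k(f)^2\to\D(g)$.
\end{theorem}

The speed of convergence involves a cubic form $\T$ and two sequences, defined by
\begin{align*}
d\geq2:&\qquad\T(g)=\int g\,(\ddc g)^2\wedge\frac{\omega^{d-2}}{(d-2)!},&\alpha_k&=k^{-(d+1)/2},&\beta_k&=k^{-(d+1)};\\
d=1:&\qquad\T(g)=-\frac12\int\Big(\frac{\ddc g}{\omega}\Big)^3\omega,&\alpha_k&=k^{-2},&\beta_k&=k^{-3}.
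\end{align*}

\begin{theorem}\label{thm:speed}
Suppose that $\phi,\psi,\mu$ and $f$ are smooth on $U$, and that $g$ is not constant. Let $Z_k=(I_k(f)-I(f))/e_k(f)$ and $\gamma_k=\E[Z_k^3]$. Then
\begin{equation}\label{eq:cumulants}
k^{d+1}e_k(f)^2=\D(g)+O(k^{-1}),\qquad\gamma_k=\alpha_k\Big(\frac{\T(g)}{\D(g)^{3/2}}+O(k^{-1})\Big),
\end{equation}
and, uniformly over Borel sets $A\subset\R$,
\begin{equation}\label{eq:edgeworth}
\Prob(Z_k\in A)=\int_A\Big(1+\frac{\gamma_k}{6}(x^3-3x)\Big)\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,\d x+O(\beta_k).
\end{equation}
In particular,
\begin{equation}\label{eq:TV}
d_{\mathrm{TV}}\big(Z_k,\mathcal N(0,1)\big)=\Big(\frac{1+4e^{-3/2}}{6\sqrt{2\pi}}\,\frac{|\T(g)|}{\D(g)^{3/2}}+O(k^{-1})\Big)\alpha_k .
\end{equation}
Moreover $\T\neq0$ on an open dense subset of $\Cc_c^\infty(U)$.
\end{theorem}

Our third result also covers integrands outside $H^1$. Define
\[
\K(f,r)=\inf_{h\in H^1(\M)}\big(\|f-h\|_{L^2}+r\|h\|_{H^1}\big).
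\]
Let $K_k$ be the Bergman kernel and $\Gamma_k(x,y)=|K_k(x,y)|^2/(B_k(x)B_k(y))$. The variance estimator of Sen, Yates and Grundy \cite{Sen,YG} takes here the form
\[
\widehat e_k(f)^2=\frac12\sum_{i\neq j}\Big(\frac{f(X_i)}{B_k(X_i)}-\frac{f(X_j)}{B_k(X_j)}\Big)^2\frac{\Gamma_k(X_i,X_j)}{1-\Gamma_k(X_i,X_j)} .
\]

\begin{theorem}\label{thm:student}
Let $f\in L^2(\mu)$, with $g$ not almost everywhere constant. Then, with constants depending on $f$,
\begin{equation}\label{eq:order}
e_k(f)\asymp k^{-d/2}\K(f,k^{-1/2}).
\end{equation}
Suppose also that $f\in H^1$ or $f\in L^q$, where $q=2d/(d-1)$ and $q=\infty$ if $d=1$. Then $\widehat e_k(f)/e_k(f)\to1$ in probability, and
\[
\frac{I_k(f)-I(f)}{\widehat e_k(f)}\overset{(d)}{\longrightarrow}\mathcal N(0,1).
\]
\end{theorem}

We add three comments. First, the class of integrands in Theorem~\ref{thm:main} is the largest possible in the setting of \cite{LB}. Without positivity some condition on the support is unavoidable, since $B_k$ is exponentially small where the equilibrium weight is below $\phi$ \cite{Ber09}.

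Second, the distance in \eqref{eq:TV} has order $N_k^{-1/2-1/(2d)}$ for $d\geq2$. Both the error and its departure from normality are therefore those of an average of $N_k^{1+1/d}$ independent variables. On Riemann surfaces a cancellation improves the distance to $N_k^{-2}$. The correction in \eqref{eq:edgeworth} is odd, so the Gaussian approximation of $\Prob(|Z_k|\leq a)$ is accurate to $O(N_k^{-1-1/d})$, and to $O(N_k^{-3})$ if $d=1$. If the limiting variance is used instead of the exact one, \eqref{eq:cumulants} and \eqref{eq:TV} give a total variation distance $O(N_k^{-1/d})$.

Third, \eqref{eq:order} gives $e_k(f)=O(N_k^{-1/2-s/(2d)})$ for $f\in H^s$ and $0\leq s\leq1$. It also shows that further smoothness does not reduce the order of the error. The studentized statement can be used without knowing $s$.

\subsection{Importance sampling and universality}

When $F$ is trivial, $\psi$ is a function and the nodes form the Bergman ensemble of $(k\phi,e^{-\psi}\mu)$. Then $I_k(f)$ is the importance sampling estimator of \cite[Corollary 1.3]{LB}, whose limiting law is the same for all smooth $\psi$. We locate the threshold of this universality in the H\"older scale.

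\begin{corollary}\label{cor:univ}
Let $\phi$ and $\mu$ be smooth, with $\ddc\phi>0$ on $\M$, and let $F$ be trivial.
\begin{itemize}
\item[(a)] For every Lipschitz $\psi$ and every $f\in H^1(\M)$, the sequence $k^{(d+1)/2}(I_k(f)-I(f))$ converges in distribution to $\mathcal N(0,\D(f\rho))$.
\item[(b)] For every $\vartheta\in(0,1)$ there is $\psi\in\Cc^{0,\vartheta}(\M)$ for which this sequence is not tight, even for $f=1$.
\end{itemize}
\end{corollary}

Thus Theorem~\ref{thm:LB} does not extend to all the continuous volume forms allowed in Berman's CLT for unweighted statistics.

\subsection{Relation to previous work}

The closest results are those of \cite{LB} and \cite{Ber18}. Berman treats big line bundles, $\Cc^{1,1}$ weights and a fixed Lipschitz test function supported in the bulk, without the factor $1/B_k$ that removes the bias. We take from him the use of $\dbar$-estimates with the equilibrium weight, and the reading of the Laplace transform as a change of weight. The decay and the scaling limit of the kernel in Section~\ref{sec:bergman} are versions of his Theorems 1.3 and 1.1. We include proofs because we need uniformity and assume less outside $U$. Kordyukov \cite{Kor} has extended Theorem~\ref{thm:LB} to prequantized symplectic manifolds, keeping $\Cc^1$ integrands and smooth nondegenerate curvature, without a speed of convergence. Wu \cite{Wu} proves a CLT for the Green energy of Bergman ensembles. With a different DPP, Gupta, Tran and Ghosh \cite{GTG} reach the optimal mean square error on $H^s$, $0<s\leq1$, on Riemannian manifolds.

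In dimension one, the CLT for $H^1$ test functions is due to Rider and Vir\'ag \cite{RV} on the sphere, and to Berman \cite{Ber12} in constant curvature. As noted in \cite[Section 1.3]{Ber18}, the Laplace transform of an $H^1$ statistic can be infinite when $d\geq2$. We argue by density, as in \cite{RV}. Levi, Marzo and Ortega-Cerd\`a \cite{LMO} relate the variance to the formula of Bourgain, Brezis and Mironescu \cite{BBM}, and show for the spherical ensemble that it stays bounded exactly on $H^1$. We use the same link, but our converse assumes only tightness. Indicators of smooth domains are treated in \cite{CE}, and general criteria for normality under a large variance go back to Soshnikov \cite{Sos}. Square integrability alone would not give the CLT of Theorem~\ref{thm:student}, since power singularities produce non-Gaussian limits on the sphere \cite{CGX}.

Unusually fast normal approximation is known for the classical compact groups \cite{Joh}, and zero-free discs of the Laplace transform were used to obtain rates for DPPs in \cite{DGTT}. For real weights, the expansion of the partition function through the Bergman kernel is well known; see \cite{Ber18,Kle}. To prove Theorem~\ref{thm:speed} we carry this expansion to a large complex disc and control all the remaining frequencies. We know of no earlier determination of the speed in the CLT for smooth Bergman statistics, weighted or not.

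\subsection{Outline of the paper}

Section~\ref{sec:bergman} contains the estimates on the Bergman kernel and on Laplace transforms. Section~\ref{sec:CLT} proves limit theorems for linear statistics whose test function depends on $k$, and Section~\ref{sec:proofs} derives the results above. We compute the constants on projective spaces in Section~\ref{sec:example} and list open questions in Section~\ref{sec:conclusion}.

\section{Bergman ensembles}\label{sec:bergman}

Throughout, $E$ is a compact subset of the admissible set $U$, and $k$ is large. The positive constants $c,C$ may depend on $E$ and on the geometric data. Distances and Sobolev norms refer to $\omega_0$. We fix a small $r_0>0$ such that the closed $r_0$-neighbourhood $E'$ of $E$ lies in $U$. Every statement proved for $E$ also applies to $E'$.

\subsection{Definitions}

Let $P$ be the orthogonal projection of $L^2(\M,L^k\otimes F)$ onto $H_k$, with kernel $K_k$, and let $Q=1-P$. Functions act on sections by multiplication. We write
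\[
\Lambda(u)=\sum_iu(X_i),\qquad\delta u(x,y)=u(x)-u(y),\qquad\d\nu_k=|K_k(x,y)|^2\d\mu(x)\d\mu(y),
\]
and we set $[u]_p=\|\delta u\|_{L^p(\nu_k)}$ and $\lambda_k=k^{(d-1)/2}$. The measure $\nu_k$ is symmetric, with marginals $B_k\mu$.

The Bergman ensemble is a DPP, with correlation functions $R_n=\det(K_k(x_i,x_j))_{i,j\leq n}$ in unit frames. We use the standard identities (see \cite{Sos,Ber18})
\begin{equation}\label{eq:moments}
\E\Lambda(u)=\int uB_k\,\d\mu,\qquad\Var\Lambda(u)=\tfrac12[u]_2^2=\|QuP\|_{\mathrm{HS}}^2,\qquad\E e^{t\Lambda(u)}=\det T(t).
\end{equation}
Here $u$ is real, $t\in\C$, and $T(t)=Pe^{tu}P$ acts on $H_k$. For real $t$ we have $|\det T(it)|^2\leq\exp(\|T(it)\|_{\mathrm{HS}}^2-N_k)$, because $a\leq e^{a-1}$. Since $\|T(it)\|_{\mathrm{HS}}^2=\int\cos(t\,\delta u)\d\nu_k$, every real measurable $u$ satisfies
\begin{equation}\label{eq:modulus}
\big|\E e^{it\Lambda(u)}\big|^2\leq\exp\Big(-\int\big(1-\cos(t\,\delta u)\big)\d\nu_k\Big),\qquad t\in\R .
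\end{equation}

\subsection{Bergman kernel}

We recall the H\"ormander--Demailly estimate \cite[Th\'eor\`eme 5.1]{Dem}. Suppose that a line bundle on $\M$ has a singular weight $\varphi$ with $\ddc\varphi\geq a\omega_0$, $a>0$. Then every square integrable $\dbar$-closed $(d,1)$-form $\xi$ with values in this bundle equals $\dbar w$ for some $w$ with $\int|w|^2e^{-\varphi}\omega_0^d\leq Ca^{-1}\int|\xi|^2e^{-\varphi}\omega_0^d$.

\begin{lemma}\label{lem:dbar}
If $v$ is a Lipschitz section of $L^k\otimes F$ and $\dbar v$ is supported in $E$, then $\|Qv\|\leq Ck^{-1/2}\|\dbar v\|$.
\end{lemma}

\begin{proof}
After subtracting a constant, $\phi_+\leq\phi$. Choose $\chi\in\Cc_c^\infty(U)$ with $0\leq\chi\leq1$ and $\chi=1$ near $E$, and set
\[
\phi_0=(1-\eps)\phi_e+\eps\phi_++\eps\chi(\phi-\phi_+).
\]
Then $\phi_0\leq\phi$, with equality near $E$. Near the support of $\chi$ we have $\ddc\phi_e=\omega>0$. Hence $\ddc\phi_0\geq\eps\,\ddc\phi_+$ on $\M$ if $\eps$ is small.

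View $\dbar v$ as a $(d,1)$-form with values in $L^k\otimes F\otimes K_\M^{-1}$. Apply the estimate above with $\varphi$ equal to $k\phi_0$ plus a fixed smooth weight, so that $a\geq ck$. Returning to $\psi$ and $\mu$ only changes constants. Since $e^{-k\phi}\leq e^{-k\phi_0}$, with equality on $E$, we obtain $w$ with $\dbar w=\dbar v$ and $\|w\|^2\leq Ck^{-1}\|\dbar v\|^2$. Finally $v-w\in H_k$, so $\|Qv\|\leq\|w\|$.
\end{proof}

For $x\in E$, choose coordinates $z$ centred at $x$ and holomorphic frames in which $\phi(z)=\pi|z|^2+O(|z|^3)$ and $\psi(0)=0$. They are obtained from finitely many fixed charts by affine maps, and by multiplying frames by exponentials of polynomials of degree at most two. All bounds below are therefore uniform in $x$. At $z=0$, the form $\omega$ is Euclidean and $\Omega$ is the Lebesgue measure $\d m$. With $\zeta=\sqrt k\,z$, define $a_k$ by
\[
e^{-k\phi-\psi}\d\mu=\rho(x)k^{-d}e^{-\pi|\zeta|^2-a_k(\zeta)}\d m(\zeta).
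\]
By (A1), on a small fixed ball $|z|\leq2r_1$,
\begin{equation}\label{eq:ak}
|a_k(\zeta)|\leq Ck^{-1/2}(|\zeta|+|\zeta|^3),\qquad|a_k(\zeta)|\leq1+|\zeta|^2 .
\end{equation}
For a section $s$ that is holomorphic on $\{|\zeta|<1\}$, the mean value inequality gives
\begin{equation}\label{eq:submean}
|s(x)|^2\leq Ck^d\int_{|\zeta|<1}|s|^2\d\mu .
\end{equation}
Let $\kappa_x\in H_k$ represent evaluation at $x$ in the chosen frame. Then $|\kappa_x(y)|=|K_k(x,y)|$, and $\|\kappa_x\|^2=B_k(x)\leq Ck^d$ by \eqref{eq:submean}.

If $\phi$ is smooth on $U$, and $\psi_0$ is a weight on $F$ that is smooth on $U$, then any orthonormal family $(t_i)$ in $H_k$ satisfies
\begin{equation}\label{eq:cauchy}
\Big\|e^{\psi-\psi_0}\sum_i|t_i|^2\Big\|_{\Cc^l(E)}\leq C_lk^{d+l/2},\qquad l\geq0.
\end{equation}
Indeed, the holomorphic map $\zeta\mapsto(t_i(\zeta))_i$ has Euclidean norm $O(k^{d/2})$ on $|\zeta|\leq1$, so Cauchy's estimates apply. The derivatives of $k\phi(\zeta/\sqrt k)$ are bounded there.

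\begin{proposition}\label{prop:decay}
Let $x\in E$. For $\dist(x,y)\leq r_0$ and for $r\leq r_0$,
\[
|K_k(x,y)|^2\leq Ck^{2d}e^{-c\sqrt k\dist(x,y)},\qquad\int_{\dist(x,\cdot)\geq r}|\kappa_x|^2\d\mu\leq Ck^de^{-c\sqrt k\,r}.
\]
\end{proposition}

\begin{proof}
Let $\tau=\eps\sqrt k\min(\dist(x,\cdot),r_0)$. For small $\eps$, Lemma~\ref{lem:dbar} on $E'$ gives $\|Qe^{\pm\tau}s\|\leq\frac14\|e^{\pm\tau}s\|$ for all $s\in H_k$. Let $P_\pm$ be the orthogonal projections onto $e^{\pm\tau}H_k$. They have the same finite rank as $P$, so $\|P_\pm-P\|=\|QP_\pm\|\leq\frac14$.

The operator $\Pi=e^{-\tau}Pe^{\tau}$ satisfies $P_-\Pi=\Pi$ and $P_+\Pi=P_+$. Thus $\Pi=P_++(P_--P_+)\Pi$, and $\|\Pi\|\leq2$. As $\tau$ is bounded on $\{|\zeta|<1\}$, \eqref{eq:submean} gives for every $L^2$ section $v$
\[
|\langle v,e^\tau\kappa_x\rangle|=|(Pe^\tau v)(x)|\leq Ck^{d/2}\|\Pi v\|\leq Ck^{d/2}\|v\|.
\]
Hence $\|e^\tau\kappa_x\|^2\leq Ck^d$. This gives the second bound, and the first follows from \eqref{eq:submean} at $y$.
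\end{proof}

\subsection{Convergence of the Bergman measures}

The proof in \cite{LB} uses the $\Cc^1$ convergence of $k^d/B_k$. We replace it by part (b) below, which involves no derivative. The argument is a form of the peak section method \cite{Tian,BBS}.

\begin{proposition}\label{prop:local}
\begin{itemize}
\item[(a)] Uniformly for $x\in E$ and bounded $\zeta=\sqrt k\,z(y)$,
\[
\rho(x)^2k^{-2d}|K_k(x,y)|^2=e^{-\pi|\zeta|^2}+o(1).
\]
\item[(b)] Define $\eta_k$ by $k^d/B_k=\rho\,(1+k^{-1/2}\eta_k)$. Then $\eta_k$ is uniformly bounded on $E$ and tends to $0$ almost everywhere on $E$.
\end{itemize}
\end{proposition}

\begin{proof}
Use the rescaled inner product $(s,s')=\rho(x)^{-1}k^d\langle s,s'\rangle$, with norm $\|\cdot\|_*$. In the chart it is integration against $e^{-\pi|\zeta|^2-a_k}\d m$. The section $G=\rho(x)k^{-d}\kappa_x$ satisfies $(s,G)=s(0)$ for $s\in H_k$. Put
\[
b=G(0)=\|G\|_*^2=\rho(x)k^{-d}B_k(x)\leq C .
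\]
Let $v$ be the section represented by a radial cutoff $\chi(z)$, equal to $1$ for $|z|\leq r_1$ and to $0$ for $|z|\geq2r_1$. Let $v'=e^{a_k}v$.

By \eqref{eq:ak}, $\|\dbar v\|_*=O(e^{-ck})$. Lemma~\ref{lem:dbar}, and \eqref{eq:submean} applied to $Qv$, give $(v,G)=(Pv)(0)=1+O(e^{-ck})$. The mean value property gives $(v',G)=\int\chi\overline Ge^{-\pi|\zeta|^2}\d m=b+O(e^{-ck})$. Therefore
\begin{equation}\label{eq:b}
b-1=(v'-v,G)+O(e^{-ck}).
\end{equation}
By \eqref{eq:ak} again,
\[
\|v'-v\|_*^2\leq\int\chi^2a_k^2e^{|a_k|-\pi|\zeta|^2}\d m\leq Ck^{-1}.
\]
So $b=1+O(k^{-1/2})$, which shows that $\eta_k$ is bounded. Next, $\|G-v\|_*^2=b-2\operatorname{Re}(v,G)+\|v\|_*^2\to0$ uniformly in $x$. Hence the holomorphic function $G$ tends to $1$ locally uniformly in $\zeta$, and (a) follows.

We can now replace $G$ by $v$ in \eqref{eq:b}:
\[
\sqrt k\,(b-1)=\int\chi^2\sqrt k\,(1-e^{-a_k})e^{-\pi|\zeta|^2}\d m+o(1).
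\]
By Rademacher's theorem, the second derivatives of $\phi$, the weight $\psi$ and the density of $\mu$ are differentiable at almost every $x$. At such a point, $\sqrt k\,a_k$ converges pointwise to the sum of a linear form and a cubic form. This limit is odd, so the integral tends to $0$ by dominated convergence.
\end{proof}

\begin{remark}\label{rem:continuous}
If $\psi$ is only continuous, the second bound in \eqref{eq:ak} still holds, and $a_k\to0$ uniformly for $x\in E$ and bounded $\zeta$. Then $\|v'-v\|_*\to0$ uniformly in $x$. Consequently \eqref{eq:cauchy}, Proposition~\ref{prop:decay} and Proposition~\ref{prop:local}(a) remain valid.
\end{remark}

For smooth data we need the full expansion, uniformly under small changes of $\phi$. Write $B_k[\phi']$ for the function $B_k$ obtained when $\phi$ is replaced by $\phi'$.

\begin{proposition}\label{prop:expansion}
Let $\phi,\psi,\mu$ be smooth on $U$. Let $u$ range over a bounded subset of $\Cc^\infty(\M)$ whose elements are supported in $E$. There is $s_0>0$ such that, for all $m$ and $l$, uniformly for $\phi'=\phi-su$ with $|s|\leq s_0$,
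\[
B_k[\phi']\,\d\mu=\sum_{j=0}^mk^{d-j}b_j[\phi']+O_{\Cc^l(E)}(k^{d-m-1}).
\]
Each form $b_j[\phi']$ is a smooth function of finitely many derivatives of the data. We have $b_0[\phi']=(\ddc\phi')^d/d!$. If $d=1$, then $b_1[\phi']-b_1[\phi]=\frac12\ddc\log(\ddc\phi'/\omega)$.
\end{proposition}

\begin{proof}
Suppose first that the data are smooth and $\ddc\phi>0$ on all of $\M$. Put $\omega'=\ddc\phi'$ and $\Omega'=\omega'^d/d!$. The measure $B_k[\phi']\mu$ is unchanged if $(\psi,\mu)$ is replaced by $(\psi',\Omega')$, where $\psi'=\psi+\log(\Omega'/\mu)$. The statement is then the Tian--Catlin--Zelditch expansion, which is uniform over bounded families of data with $\omega'$ bounded below \cite[Theorems 4.1.1 and 4.1.2]{MM}. For $d=1$ its second term is locally $\ddc\psi'-\frac12\ddc\log(\omega'/\d m)$, which gives the last formula.

In general, let $D$ be a small coordinate ball of radius $r$ around a point of $E$, with $\overline{4D}\subset U$. For large $n$, the function $n\log\big((1+|z|^2)/(1+12r^2)\big)$ is below $\phi-1$ on $3D$ and above $\phi+1$ near $\partial(4D)$. A regularized maximum thus extends $\phi|_{3D}$ to a smooth weight of positive curvature on $\mathcal O(n)\to\mathbb{CP}^d$. Extend $\psi,\mu,u$ from $3D$ using cutoffs. The first case applies to this model.

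Lemma~\ref{lem:dbar} holds for $\phi'$ with uniform constants, since $\phi_0$ can be replaced by $\phi_0-su$. So do Propositions~\ref{prop:decay} and~\ref{prop:local}(a), both on $\M$ and in the model. Let $B$ and $\widetilde B$ be the two Bergman functions, in either order, and let $x\in D$. Multiply the unit section $\kappa_x/\|\kappa_x\|$ of the first space by a cutoff equal to $1$ on $2D$ and supported in $3D$. The result $v$ is also a section for the second set of data, with $\|v\|\leq1$ and $\|\dbar v\|=O(e^{-c\sqrt k})$. Projecting it and using Lemma~\ref{lem:dbar} and \eqref{eq:submean}, we get $\widetilde B(x)^{1/2}\geq B(x)^{1/2}-O(e^{-c\sqrt k})$.

By symmetry, $B-\widetilde B=O(e^{-c\sqrt k})$ on $D$. Interpolation with \eqref{eq:cauchy} gives the same bound for each derivative, with a smaller $c$. Finitely many balls $D$ cover $E$.
\end{proof}

\subsection{Laplace transform of linear statistics}

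For a bounded real function $u$, let $\sigma^2=\Var\Lambda(u)$ and $\Lap_u(t)=\log\E e^{t(\Lambda(u)-\E\Lambda(u))}$. Part (b) below is a standard commutator bound, in the manner of Breuer and Duits \cite{BD}. Part (a) gives a much larger disc for Lipschitz functions.

\begin{lemma}\label{lem:laplace}
\begin{itemize}
\item[(a)] Let $u$ range over a bounded set of Lipschitz functions supported in $E$. Then $\Lap_u$ is holomorphic on $|t|\leq c\sqrt k$, where
\[
|\Lap_u'(t)|\leq Ck^{d-1/2},\qquad|\Lap_u(t)-\sigma^2t^2/2|\leq Ck^{d-3/2}|t|^3 .
\]
\item[(b)] For any bounded $u$, the function $\Lap_u$ is holomorphic on $|t|\leq1/(4\|u\|_\infty)$, where $|\Lap_u(t)-\sigma^2t^2/2|\leq C\|u\|_\infty\sigma^2|t|^3$.
\end{itemize}
\end{lemma}

\begin{proof}
When $T(t)$ is invertible, put $Y(t)=Qe^{tu}T(t)^{-1}$, so that $e^{tu}T(t)^{-1}=P+Y(t)$ on $H_k$. Jacobi's formula and \eqref{eq:moments} give
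\[
\Lap_u'(t)=\tr\big(PuQ\,Y(t)\big),\qquad|\Lap_u'(t)|\leq\sigma\|Y(t)\|_{\mathrm{HS}} .
\]

(a) For $|t|\leq c\sqrt k$ and $s\in H_k$, Lemma~\ref{lem:dbar} gives $\|Qe^{tu}s\|\leq\frac12\|e^{tu}s\|$. Thus $\|T(t)s\|\geq\frac12\|e^{tu}s\|\geq\|Qe^{tu}s\|$. So $T(t)$ is invertible and $\|Y(t)\|\leq1$. The same lemma gives $\|QuP\|\leq Ck^{-1/2}$, hence $\sigma\leq C(N_k/k)^{1/2}$. Therefore $|\Lap_u'|\leq CN_kk^{-1/2}$ and $|\Lap_u|\leq Ck^d$ on the disc.

(b) Here $\|e^{tu}-1\|_\infty\leq\frac12$, so $\|T(t)^{-1}\|\leq2$. Also $\|Qe^{tu}P\|_{\mathrm{HS}}\leq\|e^{tu}P-Pe^{tu}\|_{\mathrm{HS}}\leq2|t|\,[u]_2$. Hence $|\Lap_u(t)|\leq C\sigma^2|t|^2$.

In both cases we conclude with the Schwarz lemma: a holomorphic function bounded by $A$ on $|t|\leq R$ differs from its Taylor polynomial of degree two by at most $4A|t/R|^3$.
\end{proof}

\section{Limit theorems for weighted Bergman linear statistics}\label{sec:CLT}

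\subsection{Variance and central limit theorem}

\begin{lemma}\label{lem:increments}
Let $u\in L^2$ be supported in $E$, and let $p\in\{2,3\}$.
\begin{itemize}
\item[(a)] $[u]_p^p\leq Ck^d\|u\|_{L^p}^p$ and $[u]_p^p\leq Ck^{d-p/2}\|u\|_{W^{1,p}}^p$.
\item[(b)] There is a smooth function $A_ku$ with
\[
\|u-A_ku\|_{L^2}+k^{-1/2}\|\nabla A_ku\|_{L^2}\leq Ck^{-d/2}[u]_2,\qquad\|A_ku\|_{\Cc^l}\leq C_lk^{l/2}\|u\|_\infty .
\]
\item[(c)] $\lambda_k^{-2}[u]_2^2$ tends to $2\D(u)$ if $u\in H^1$, and to $+\infty$ otherwise.
\end{itemize}
\end{lemma}

\begin{proof}
Any pair with $\delta u\neq0$ has a point in $E$, so the kernel estimates apply to it.

(a) The first bound follows from $B_k\leq Ck^d$ on $E$. For the second we use the usual translation estimate, in the form
\begin{equation}\label{eq:translation}
\iint_{\dist(x,y)\leq r}|\delta h|^p\,\d\mu\,\d\mu\leq Cr^{2d+p}\|\nabla h\|_{L^p}^p,\qquad h\in W^{1,p}(\M),\quad r\leq r_0 .
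\end{equation}
By Proposition~\ref{prop:decay}, the pairs with $j-1\leq\sqrt k\dist(x,y)<j$ and $\dist(x,y)\leq r_0$ contribute at most $Ce^{-cj}j^{2d+p}k^{d-p/2}\|\nabla u\|_{L^p}^p$. This is summable in $j$. The pairs at distance more than $r_0$ contribute at most $Ck^de^{-c\sqrt k}\|u\|_{L^p}^p$.

(b) Take a smooth $\theta\geq0$ on $[0,\infty)$, equal to $1$ near $0$ and supported in $[0,1)$. Let $m_k(x,y)$ be $\theta(k\dist(x,y)^2)$, normalized so that $\int m_k(x,y)\,\omega_0^d(y)=1$. Put $A_ku(x)=\int m_k(x,y)u(y)\,\omega_0^d(y)$. We have $|\nabla_x^lm_k|\leq C_lk^{d+l/2}$, which gives the second bound. Moreover $A_ku-u$ and $\nabla A_ku$ are the integrals of $u(y)-u(x)$ against $m_k$ and $\nabla_xm_k$. By the Cauchy--Schwarz inequality,
\[
\|u-A_ku\|_{L^2}^2+k^{-1}\|\nabla A_ku\|_{L^2}^2\leq Ck^d\iint_{\dist(x,y)\leq k^{-1/2}}|\delta u|^2\d\mu\,\d\mu .
\]
On the pairs that contribute, $|K_k|^2\geq ck^{2d}$ by Proposition~\ref{prop:local}(a).

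(c) Suppose first that $u$ is smooth. The pairs with $x\notin E'$ are negligible by Proposition~\ref{prop:decay}. For $x\in E'$, Propositions~\ref{prop:decay} and~\ref{prop:local}(a) give the bounded convergence
\[
k^{1-d}\int|\delta u|^2|K_k(x,y)|^2\d\mu(y)\longrightarrow\frac1{\rho(x)}\int_{\C^d}(\d u_x(\zeta))^2e^{-\pi|\zeta|^2}\d m=\frac{|\nabla u(x)|_\omega^2}{2\pi\rho(x)} .
\]
Integrating against $\mu=\rho\,\Omega$ yields $2\D(u)$. This extends to $u\in H^1$ by (a), applied on $E'$, and density. Finally, if $[u]_2=O(\lambda_k)$ along a subsequence, then along it $A_ku$ tends to $u$ in $L^2$ and is bounded in $H^1$, by (b). Hence $u\in H^1$.
\end{proof}

\begin{proposition}\label{prop:CLT}
Let $g\in H^1$ and $v_k\in L^2$ be real and supported in $E$, with $[v_k-g]_2=o(\lambda_k)$. Then $\lambda_k^{-2}\Var\Lambda(v_k)\to\D(g)$, and $\lambda_k^{-1}(\Lambda(v_k)-\E\Lambda(v_k))$ converges in distribution to $\mathcal N(0,\D(g))$. Moreover, for every $\eps>0$,
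\begin{equation}\label{eq:UI}
\int_{|\delta v_k|>\eps\lambda_k}|\delta v_k|^2\d\nu_k=o(\lambda_k^2).
\end{equation}
\end{proposition}

\begin{proof}
The limit of the variance follows from Lemma~\ref{lem:increments}(c). Let $h$ be smooth and supported in $E'$. Since $k^{d-3/2}\lambda_k^{-3}=k^{-d/2}$, Lemma~\ref{lem:laplace}(a) gives $\Lap_h(it/\lambda_k)\to-\D(h)t^2/2$ for real $t$. This is the CLT for $h$. By Lemma~\ref{lem:increments}(a),
\[
\limsup_k\lambda_k^{-1}[v_k-h]_2\leq C\|g-h\|_{H^1}.
\]
So the characteristic functions at $t$ of the two centred and normalized statistics differ by at most $C|t|\,\|g-h\|_{H^1}+o(1)$. Letting $h\to g$ in $H^1$ proves the CLT for $v_k$.

For real $a,b$ we have
\begin{equation}\label{eq:split}
(a+b)^2\mathbf 1_{|a+b|>\eps}\leq4a^2\mathbf 1_{|a|>\eps/2}+4b^2 .
\end{equation}
Hence the integral in \eqref{eq:UI}, divided by $\lambda_k^2$, is at most $8\eps^{-1}\lambda_k^{-3}[h]_3^3+4\lambda_k^{-2}[v_k-h]_2^2$. The first term is $O(k^{-d/2})$ for fixed $h$. We conclude by letting $h\to g$ again.
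\end{proof}

The converse will rest on the following lemma, which needs no moment assumption.

\begin{lemma}\label{lem:tight}
Let $u_k$ be real measurable functions and $c_k$ real numbers. If $\lambda_k^{-1}(\Lambda(u_k)-c_k)$ is tight along a subsequence, then $\int\min(1,\lambda_k^{-2}|\delta u_k|^2)\d\nu_k$ is bounded along that subsequence.
\end{lemma}

\begin{proof}
By tightness, there is $t_0>0$ such that the characteristic functions have modulus at least $\frac12$ on $[0,t_0]$. By \eqref{eq:modulus}, $\int(1-\cos(t\,\delta u_k/\lambda_k))\d\nu_k\leq\log4$ on that interval. Average over $t$ and use $1-\sin(a)/a\geq c\min(1,a^2)$.
\end{proof}

\subsection{Expansion in total variation}

In this subsection the data are smooth on $U$. We consider smooth real functions $u_k$ and $g$ supported in $E$, with $g$ not constant and
\begin{equation}\label{eq:smoothuk}
\|u_k-g\|_{\Cc^l}=O(k^{-1})\quad\text{for every }l.
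\end{equation}
Put $\sigma_k^2=\Var\Lambda(u_k)$, $Z_k=(\Lambda(u_k)-\E\Lambda(u_k))/\sigma_k$ and $\gamma_k=\E[Z_k^3]$.

\begin{proposition}\label{prop:cumulants}
We have $\sigma_k^2=k^{d-1}(\D(g)+O(k^{-1}))$, and $\gamma_k$ satisfies \eqref{eq:cumulants}. Uniformly for complex $t$ with $|t|\leq2k^{1/8}$,
\begin{equation}\label{eq:logLaplace}
\log\E e^{tZ_k}=\frac{t^2}2+\frac{\gamma_kt^3}6+O(\beta_k|t|^4).
\end{equation}
\end{proposition}

\begin{proof}
Write $\Lap=\Lap_{u_k}$. For real $t$, tilting the ensemble by $e^{t\Lambda(u_k)}$ gives the Bergman ensemble of the weight $k\phi-tu_k+\psi$. Thus
\[
\Lap'(t)=\int u_k\big(B_k[\phi-\tfrac tku_k]-B_k[\phi]\big)\d\mu .
\]
The functions $s\mapsto\int u_k(b_j[\phi-su_k]-b_j[\phi])$ are smooth on $[-s_0,s_0]$, with derivatives bounded uniformly in $k$. Let $c_{j,l}$ be the coefficient of $s^l$ in their Taylor expansion at $0$. It depends on $k$ but stays bounded. Proposition~\ref{prop:expansion} with $m=15$ shows that, uniformly on $[-1,1]$,
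\[
h_k(t):=\Lap'(t)-\sum_{j=0}^{15}\sum_{l=1}^{15}c_{j,l}\,k^{d-j-l}t^l=O(k^{d-16}).
\]

We now extend this estimate to complex $t$. By Lemma~\ref{lem:laplace}(a), $h_k$ is holomorphic and $O(k^d)$ on $|t|\leq R=c\sqrt k$. Apply Hadamard's three circles theorem to $w\mapsto h_k((w+w^{-1})/2)$ on the annulus $1\leq|w|\leq R$. The unit circle is mapped onto $[-1,1]$. For $|w|\leq k^{1/3}$ and large $k$ we have $\log|w|/\log R\leq\frac34$, so the function is $O(k^{d-16/4})$ there. The image of $1\leq|w|\leq k^{1/3}$ is a filled ellipse containing the disc $|t|\leq k^{1/4}$. Hence $h_k=O(k^{d-4})$ on this disc.

It follows that the first Taylor coefficients of $h_k$ are $O(k^{d-4})$, and that its remainder after degree two is $O(k^{d-4}|t|^3)$. If $d=1$, then $b_0[\phi-su_k]$ is affine in $s$, so $c_{0,l}=0$ for $l\geq2$. Let $n_k=k^{d-2}$ if $d\geq2$, and $n_k=k^{-2}$ if $d=1$. We obtain
\begin{gather*}
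\sigma_k^2=k^{d-1}\big(c_{0,1}+O(k^{-1})\big),\qquad\Lap'''(0)=2c_{0,2}k^{d-2}+2c_{1,2}k^{d-3}+O(k^{d-4}),\\
\Lap(t)=\frac{\sigma_k^2t^2}2+\frac{\Lap'''(0)t^3}6+O(k^{-1}n_k|t|^4),\qquad|t|\leq k^{1/4}.
\end{gather*}

Expanding $(\omega-s\,\ddc u_k)^d/d!$ gives $c_{0,1}=\D(u_k)$, and $2c_{0,2}=\T(u_k)$ if $d\geq2$. If $d=1$, put $a=\ddc u_k/\omega$. An integration by parts gives
\[
\int u_k\big(b_1[\phi-su_k]-b_1[\phi]\big)=\frac12\int a\log(1-sa)\,\omega,
\]
so $2c_{1,2}=\T(u_k)$. In both cases $\Lap'''(0)=n_k(\T(g)+O(k^{-1}))$, by \eqref{eq:smoothuk}. It remains to replace $t$ by $t/\sigma_k$, and to note that $\D(g)>0$, $n_k\lambda_k^{-3}=\alpha_k$ and $k^{-1}n_k\lambda_k^{-4}=\beta_k$.
\end{proof}

The law of $Z_k$ may have an atom, since all the nodes may avoid the support of $u_k$. Fourier inversion therefore cannot be used directly. The next lemma handles the high frequencies and the singular part.

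\begin{lemma}\label{lem:high}
\begin{itemize}
\item[(a)] $|\E e^{itZ_k}|\leq\exp(-c\min(t^2,k^d))$ for all $t\in\R$.
\item[(b)] The law of $Z_k$ is the sum of a measure of mass $O(e^{-ck^d})$ and of a measure whose density has total variation $O(k^{3d+1})$ on $\R$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $g$ is not constant, there is a ball $D$ with $\overline{2D}\subset U$, and real coordinates in which $c\leq\partial_1u_k\leq C$ on $2D$ for large $k$.

(a) In \eqref{eq:modulus}, keep only $x\in D$ and $y$ in the cube of side $k^{-1/2}$ centred at $x$. There $|K_k|^2\geq ck^{2d}$. On each segment of the cube in the direction $y_1$, take $a=\delta u_k(x,y)$ as variable. It ranges over an interval $J$ with $|J|\asymp k^{-1/2}$, and
\[
\frac1{|J|}\int_J(1-\cos ta)\,\d a\geq1-\Big|\frac{\sin(t|J|/2)}{t|J|/2}\Big|\geq c\min(t^2/k,1).
\]
So the integral in \eqref{eq:modulus} is at least $ck^d\min(t^2/k,1)$. Replace $t$ by $t/\sigma_k$.

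(b) Fix a nonzero $\theta\in\Cc_c^\infty(D)$ with $\theta\geq0$. Split the law of $\Lambda(u_k)$ using the weights $S=\min(1,\Lambda(\theta))$ and $1-S$. By \eqref{eq:moments},
\[
\E[1-S]\leq\E e^{-\Lambda(\theta)}\leq\exp\Big(-\int(1-e^{-\theta})B_k\,\d\mu\Big)\leq e^{-ck^d}.
\]
Let $\xi_i$ be the vector field $\theta\,(\partial_1u_k)^{-1}\partial_1$ acting on the $i$th factor of $\M^{N_k}$. It is bounded in $\Cc^1$, and $\sum_i\xi_i\Lambda(u_k)=\Lambda(\theta)$. Let $p$ be the joint density of the nodes. For $h\in\Cc_c^1(\R)$,
\[
\E\big[h'(\Lambda(u_k))S\big]=\sum_i\int\xi_i\big(h(\Lambda(u_k))\big)\frac{p}{\max(1,\Lambda(\theta))}\,\d\mu^{\otimes N_k}.
\]
After an integration by parts, the modulus of the right side is at most
\[
C\|h\|_\infty\sum_i\int_{x_i\in D}\big(p+|\nabla_{x_i}p|\big)\,\d\mu^{\otimes N_k}.
\]
As a function of $x_i$ alone, $p$ equals $|s|^2$ for some $s\in H_k$. By \eqref{eq:cauchy}, $|\nabla|s|^2|\leq Ck^{d+1/2}\|s\|^2$ on $D$. The last display is thus at most $Ck^{2d+1}\|h\|_\infty$. So the part of the law weighted by $S$ has a density of total variation $O(k^{2d+1})$. Passing to $Z_k$ multiplies this variation by $\sigma_k=O(k^d)$.
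\end{proof}

\begin{theorem}\label{thm:edgeworth}
Under \eqref{eq:smoothuk}, the variables $Z_k$ satisfy \eqref{eq:edgeworth}.
\end{theorem}

\begin{proof}
Let $\Theta_k$ be the law of $Z_k$ minus the signed measure on the right of \eqref{eq:edgeworth}. Its Fourier transform is
\[
\widehat\Theta_k(t)=\E e^{itZ_k}-e^{-t^2/2}\big(1+\gamma_k(it)^3/6\big).
\]
For $|t|\leq2k^{1/8}$, the last two terms of \eqref{eq:logLaplace} are bounded. Also $\gamma_k^2=O(\beta_k)$. Exponentiating gives $|\widehat\Theta_k(t)|\leq C\beta_k(1+|t|)^8|e^{-t^2/2}|$ on that disc. By Cauchy's estimate on discs of radius $1$,
\[
|\widehat\Theta_k(t)|+|\widehat\Theta_k'(t)|\leq C\beta_ke^{-t^2/4}\qquad\text{for real }|t|\leq k^{1/8}.
\]
For real $|t|\geq k^{1/8}$, Lemma~\ref{lem:high}(a) gives $\widehat\Theta_k=O(e^{-ck^{1/4}})$. Since $\widehat\Theta_k''$ is bounded uniformly in $k$, Landau's inequality on a half-line gives the same bound for $\widehat\Theta_k'$, with a smaller $c$.

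Let $j$ be a probability density in the Schwartz class whose Fourier transform is supported in $[-1,1]$. Put $j_k(x)=k^Aj(k^Ax)$ with $A=4d+4$. By Lemma~\ref{lem:high}(b), the signed measure $\Theta_k-\Theta_k*j_k$ has norm $O(k^{3d+1-A}+e^{-ck^d})=O(\beta_k)$. The Fourier transform of $h=\Theta_k*j_k$ is $\widehat\Theta_k(t)\widehat j(k^{-A}t)$, which vanishes for $|t|>k^A$. The Cauchy--Schwarz inequality, Plancherel's theorem and the bounds above give
\[
\|h\|_{L^1}\leq C\big(\|\widehat h\|_{L^2}+\|\widehat h'\|_{L^2}\big)=O\big(\beta_k+k^{A/2}e^{-ck^{1/4}}\big)=O(\beta_k).\qedhere
\]
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

Let $f$ vanish outside $E$. For large $k$ we have $B_k>0$ on $E$, and we put
\[
u_k=k^df/B_k=g\,(1+k^{-1/2}\eta_k),
\]
extended by zero. Then $I_k(f)=k^{-d}\Lambda(u_k)$, which is unbiased by \eqref{eq:moments}, and
\[
k^{(d+1)/2}\big(I_k(f)-I(f)\big)=\lambda_k^{-1}\big(\Lambda(u_k)-\E\Lambda(u_k)\big).
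\]
If $f\in L^2$, then Lemma~\ref{lem:increments}(a), Proposition~\ref{prop:local}(b) and dominated convergence give
\begin{equation}\label{eq:reweight}
[u_k-g]_2^2\leq Ck^{d-1}\|g\eta_k\|_{L^2}^2=o(\lambda_k^2).
\end{equation}
Since $\rho$ is positive and locally Lipschitz on $U$, we have $f\in H^1$ if and only if $g\in H^1$. For the same reason $\K(f,r)\asymp\K(g,r)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:reweight} and Proposition~\ref{prop:CLT}, (i) implies (ii) and the last sentence of the theorem. Clearly (ii) implies (iii).

Assume (iii), and work along the subsequence. By Lemma~\ref{lem:tight},
\[
\int\min(1,\lambda_k^{-2}|\delta u_k|^2)\d\nu_k\leq C_0 .
\]
For $n\geq1$, let $\pi_n(a)=\max(-n,\min(a,n))$, $g_n=\pi_n(g)$ and $v_k=\pi_n(u_k)$. If $|b|\leq\frac12$, then $|\pi_n((1+b)a)-\pi_n(a)|\leq2n|b|$ for all $a$. Hence $|v_k-g_n|\leq2nk^{-1/2}|\eta_k|\mathbf 1_E$, and $[v_k-g_n]_2=o(\lambda_k)$ as in \eqref{eq:reweight}.

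We have $|\delta v_k|\leq\min(|\delta u_k|,2n)$ and $\lambda_k\geq1$, so $\lambda_k^{-2}[v_k]_2^2\leq4n^2C_0$. Thus $g_n\in H^1$ by Lemma~\ref{lem:increments}(c). Proposition~\ref{prop:CLT} now applies to $v_k$ and $g_n$, and \eqref{eq:UI} with $\eps=1$ improves the bound to
\[
2\D(g_n)=\lim_k\int\min(1,\lambda_k^{-2}|\delta v_k|^2)\d\nu_k\leq C_0 .
\]
The gradients of the $g_n$ are therefore bounded in $L^2$, while $g_n\to g$ in $L^1$. By the Poincar\'e inequality $(g_n)$ is bounded in $H^1$. Hence $g\in H^1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speed}]
Proposition~\ref{prop:expansion} with $s=0$ shows that $u_k$ satisfies \eqref{eq:smoothuk}. So \eqref{eq:cumulants} and \eqref{eq:edgeworth} follow from Proposition~\ref{prop:cumulants} and Theorem~\ref{thm:edgeworth}. Formula \eqref{eq:TV} follows from $\beta_k\leq\alpha_k/k$ and
\[
\int_\R|x^3-3x|e^{-x^2/2}\d x=2(1+4e^{-3/2}).
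\]

As $\T$ is a continuous cubic form, the last claim holds once we know that $\T\not\equiv0$. Let $d\geq2$, and let $\phi=\pi|z|^2+O(|z|^3)$ be a local weight near a point of $U$. Take $g=h(\phi)$ near that point and $g=0$ elsewhere. Here $h$ is smooth and nonincreasing, $h(0)=1$, and $h=0$ on $[\eps,\infty)$ for a small $\eps$. Integration by parts gives
\begin{equation}\label{eq:radial}
\T(h(\phi))=-\frac1{(d-2)!}\int h'(\phi)^3\,\d\phi\wedge\d^c\phi\wedge\omega^{d-1},
\end{equation}
which is positive. Let $d=1$, and suppose $\T\equiv0$. Differentiating $\T$ at a function $g$ supported in a small disc shows that $(\ddc g/\omega)^2$ is harmonic. It has compact support in the disc, so it vanishes. Then every such $g$ is harmonic, which is absurd.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:student}]
Let $\sigma_k^2=\Var\Lambda(u_k)=k^{2d}e_k(f)^2$. Constants may now depend on $f$. Since $g$ is not constant, Lemma~\ref{lem:increments}(c) gives $[g]_2\geq c\lambda_k$. So $\sigma_k^2\sim\frac12[g]_2^2$ by \eqref{eq:reweight}.

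\emph{Order of the error.} Let $\chi$ be a smooth cutoff equal to $1$ on $E$ and supported in $E'$. For $h\in H^1$, write $g=\chi(g-h)+\chi h$ and apply Lemma~\ref{lem:increments}(a). This gives $[g]_2\leq Ck^{d/2}\K(g,k^{-1/2})$. Conversely, the choice $h=A_kg$ gives
\[
\K(g,k^{-1/2})\leq Ck^{-d/2}[g]_2+Ck^{-1/2}\|g\|_{L^2}\leq Ck^{-d/2}[g]_2 .
\]
This proves \eqref{eq:order}.

\emph{Asymptotic normality.} We claim that $(\Lambda(u_k)-\E\Lambda(u_k))/\sigma_k$ tends to $\mathcal N(0,1)$, and that
\begin{equation}\label{eq:UI2}
\int_{|\delta u_k|>\eps\sigma_k}|\delta u_k|^2\d\nu_k=o(\sigma_k^2)\qquad\text{for every }\eps>0.
\end{equation}
If $f\in H^1$, this is Proposition~\ref{prop:CLT}. Otherwise $f\in L^q$ and $\lambda_k=o(\sigma_k)$. Put $w_k=u_k$ if $d=1$, and $w_k=u_k\mathbf 1_{|u_k|\leq\lambda_k}$ if $d\geq2$. In the second case $k^d=\lambda_k^q$, so
\[
[u_k-w_k]_2^2\leq Ck^d\lambda_k^{2-q}\|f\|_{L^q}^q=O(\lambda_k^2).
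\]
In both cases, $\|w_k\|_\infty$ and $[u_k-w_k]_2$ are $o(\sigma_k)$. Lemma~\ref{lem:laplace}(b) gives the CLT for $w_k$, hence for $u_k$. Inequality \eqref{eq:split} gives \eqref{eq:UI2}.

\emph{Studentization.} We have $\widehat e_k(f)^2/e_k(f)^2=\sum_{i\neq j}W(X_i,X_j)$, where
\[
W=\frac{|\delta u_k|^2}{2\sigma_k^2}\,\frac{\Gamma_k}{1-\Gamma_k}.
\]
The function $R_2(x,y)=B_k(x)B_k(y)(1-\Gamma_k(x,y))$ vanishes only on a proper analytic subset of $\M^2$. So $WR_2\,\mu^{\otimes2}=|\delta u_k|^2\nu_k/(2\sigma_k^2)$, which is a probability measure. Fix $\eps>0$ and $0<r\leq\frac12$. Let $W'$ equal $W$ where $|\delta u_k|\leq\eps\sigma_k$ and $\Gamma_k\leq1-r^2$, and $0$ elsewhere.

We first bound the mass that has been removed. The pairs at distance more than $r_0$ have mass $o(1)$, by Proposition~\ref{prop:decay}. Consider the other pairs with a point in $E$. For large $k$, Propositions~\ref{prop:decay} and~\ref{prop:local}(a) show that $\Gamma_k>1-r^2$ forces $\dist(x,y)\leq Crk^{-1/2}$. Writing $g=(g-h)+h$ and using \eqref{eq:translation}, we get
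\[
k^{2d}\iint_{\dist(x,y)\leq Crk^{-1/2}}|\delta g|^2\d\mu\,\d\mu\leq Cr^{2d}k^d\K(g,k^{-1/2})^2\leq Cr^{2d}\sigma_k^2 .
\]
Together with \eqref{eq:reweight} and \eqref{eq:UI2}, this gives $\int(W-W')R_2\leq Cr^{2d}+o(1)$.

Next we bound the variance of the truncated sum. Fischer's determinant inequality gives $R_4\leq R_2\otimes R_2$ and $R_3(x,y,z)\leq R_2(x,y)B_k(z)$. Moreover $0\leq W'\leq\eps^2\Gamma_k/(2r^2)$ and $\int\Gamma_k(x,z)B_k(z)\d\mu(z)=1$. Therefore
\[
\Var\sum_{i\neq j}W'(X_i,X_j)\leq2\int W'^2R_2+4\int W'(x,y)W'(x,z)R_3\leq\frac{3\eps^2}{r^2}.
\]
It follows that $\limsup_k\E|\widehat e_k(f)^2/e_k(f)^2-1|\leq Cr^{2d}+2\eps/r$. Let $\eps\to0$, then $r\to0$, and apply Slutsky's lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:univ}]
Part (a) is Theorem~\ref{thm:main} with $U=\M$.

For (b), let $\psi$ be continuous, let $f=1$, and suppose that the sequence is tight. By Remark~\ref{rem:continuous}, $u_k=k^d/B_k$ is uniformly bounded and Lemma~\ref{lem:increments}(b) still holds. Lemma~\ref{lem:tight} then gives $[u_k]_2=O(\lambda_k)$, so $\|u_k-A_ku_k\|_{L^2}=O(k^{-1/2})$.

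Write $e^\psi=J_ku_k$ with $J_k=k^{-d}e^\psi B_k$. By \eqref{eq:cauchy} with $\psi_0=0$, we have $\|J_k\|_{\Cc^l}=O(k^{l/2})$. Hence $h_k=J_kA_ku_k$ satisfies
\[
\|e^\psi-h_k\|_{L^2}=O(k^{-1/2}),\qquad\|h_k\|_{\Cc^l}=O(k^{l/2})\quad\text{for every }l.
\]
The component of $e^\psi$ on the Laplace eigenvalues above $R^2$ thus has $L^2$ norm at most $Ck^{-1/2}+C_l(\sqrt k/R)^l$. With $\sqrt k\asymp R^{l/(l+1)}$, this is $O(R^{-l/(l+1)})$. As $l$ is arbitrary, $e^\psi\in H^s$ for all $s<1$.

It suffices to take for $e^\psi$ a positive $\Cc^{0,\vartheta}$ function that lies in no $H^s$ with $s>\vartheta$. An example is a large constant plus a cutoff of $\sum_j2^{-j\vartheta}\cos(2^jx_1)$ in a chart.
\end{proof}

\section{A detailed example: projective spaces}\label{sec:example}

Take $\M=\mathbb{CP}^d$, $L=\mathcal O(1)$, $\phi=\log(1+|z|^2)$, $\mu=\omega^d$, and $F$ trivial with $\psi=0$. By symmetry $B_k=N_k$, so $I_k(f)$ is the plain average of $f$ over the nodes. The function $\rho$ is constant, hence $\T(g)/\D(g)^{3/2}=\T(f)/\D(f)^{3/2}$.

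For $d=1$ the nodes form the spherical ensemble, which is used in the experiments of \cite{LB}. Here $\ddc f/\omega$ is the Laplacian of $f$ on the unit sphere of $\R^3$, and the height $x_3$ is uniform under $\mu$. For $f=x_3^2$,
\[
\D(f)=\int_0^14x^2(1-x^2)\,\d x=\frac8{15},\qquad\T(f)=-\frac12\int_0^1(2-6x^2)^3\,\d x=\frac{64}{35}.
\]
Theorem~\ref{thm:speed} shows that $N_k^2\,d_{\mathrm{TV}}(Z_k,\mathcal N(0,1))$ converges to about $0.59$.

For $d\geq2$, let $f=e^{-\phi}=1/(1+|z|^2)$, which is smooth on $\mathbb{CP}^d$. By Stokes' theorem, the image of $\d\phi\wedge\d^c\phi\wedge\omega^{d-1}$ under $\phi$ has density $\mu(\phi<r)=(1-e^{-r})^d$. The definition of $\D$ and the identity \eqref{eq:radial} give
\[
\D(f)=\int_0^\infty\frac{e^{-2r}(1-e^{-r})^d}{(d-1)!}\d r=\frac d{(d+2)!},\qquad\T(f)=\int_0^\infty\frac{e^{-3r}(1-e^{-r})^d}{(d-2)!}\d r=\frac{2d(d-1)}{(d+3)!}.
\]
So this integrand attains the order $N_k^{-1/2-1/(2d)}$ in every dimension $d\geq2$.

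An example without positivity is obtained by blowing up a point of $\mathbb{CP}^d$, $d\geq2$, and pulling back $(L,\phi)$. The resulting bundle is big but not ample. For any smooth volume form on the blow-up, the complement of the exceptional divisor is admissible.

\section{Conclusion and perspectives}\label{sec:conclusion}

The fast CLT of Lemoine and Bardenet needs positive curvature only near the support of the integrand, provided that this support lies in the bulk, away from the augmented base locus. It then holds exactly on $H^1$. For smooth data the Gaussian approximation is more accurate than under independent sampling, and its leading error is explicit.

Several questions remain. We have shown that the Lipschitz condition on $\psi$ is sharp in the H\"older scale, but not that the condition on $\phi$ is. We have not determined the least regularity under which \eqref{eq:TV} holds, nor the speed of the studentized CLT. We have not treated the symplectic ensembles of \cite{Kor}, for which tilting is not simply a change of weight in a fixed space of holomorphic sections. The hardest problem is probably to let the support of $f$ reach the edge of the bulk, where $k^d/B_k$ is expected to vary on the scale of the distance between nodes.

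\end{document}
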